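# The contact cost of cooperative invasion on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Birth–death updating with averaged donation payoffs, unequal contacts can lower the weak-selection threshold for cooperation to $b/c=1+\epsilon$. On the six-site path the required contrast, the ratio of strongest to weakest contact, is known to grow as $\epsilon^{-2}$ for uniformly placed mutants and as $\epsilon^{-3}$ for mutations in newborns. We optimize the network as well as its weights. Under uniform introduction and for $0<\epsilon\le1$, the least contrast over all connected undirected networks with at most $N\ge6$ sites is within absolute constant factors of $\epsilon^{-1}+\epsilon^{-2}/(1+N\epsilon)$. The lower bound holds for every distribution of the founding site. On a fixed graph, the threshold can approach one exactly when the graph contains a six-site path whose two middle sites can be deleted without isolating any site. The powers two and three are sharp on every such graph. For mutations in newborns the power three persists while $N=o(\log\epsilon^{-1})$, whereas $O(\log^3\epsilon^{-1})$ sites reduce it to two, up to a polylogarithmic factor.

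## I. Introduction

A network can favor cooperation by keeping a few individuals in place while their offspring convert the surrounding sites. Such protection is paid for with unequal contacts. A designer who may also choose the graph has a second resource, the number of sites. We ask how much of the first resource the second can replace, and which graphs permit the protection at all.

We consider the donation game with benefit $b$ and cost $c$. Payoffs are averaged over contacts, a parent is drawn from the whole population, and its offspring replaces a neighbor. At weak selection this rule opposes cooperation on regular graphs [1] and on all isothermal weighted graphs [2]. On a general weighted graph the threshold is computed from coalescing pairs of ancestral lineages [3,4]. It depends on whether mutants are placed uniformly or arise in newborn offspring [5]. Growing graphs promote cooperation at any $b/c>1$ in a different model, with death-first updating and accumulated payoffs [6].

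The closest work is by Chowdhury. Reference [7] introduces pins, rarely overwritten sites that align a domain of followers. It shows that the threshold can approach one on every graph with at least six sites and a spanning path. Reference [8] determines the price on the six-site path. There the least contrast for threshold $1+\epsilon$ is asymptotic to $656\epsilon^{-2}$ under uniform introduction and $4050\epsilon^{-3}$ under birth-associated introduction. That paper lowers the coefficients within a two-triangle family and obtains the same powers as upper bounds on graphs with two larger cores. It leaves open whether these powers are sharp on other graphs. Both papers keep the population size fixed.

We determine the order of the least contrast over all networks. With at most $N\ge6$ sites and uniform introduction it is

$$\mathcal H(N,\epsilon)=\frac1\epsilon+\frac1{\epsilon^2(1+N\epsilon)} \tag{1}$$

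(Proposition 1). Six sites are therefore optimal up to a constant factor until $N$ reaches order $\epsilon^{-1}$. Beyond that size the cost falls as $\epsilon^{-3}/N$, and from $N\asymp\epsilon^{-2}$ onward it stays of order $\epsilon^{-1}$. In particular, the weak-selection thresholds of unweighted graphs are bounded away from one, uniformly in their size.

We also characterize the graphs whose threshold can approach one and prove that the powers two and three are sharp on each of them (Proposition 2). The extra birth-associated power is a small-population effect. Up to a polylogarithmic factor, it disappears once $N$ is of order $\log^3\epsilon^{-1}$ (Proposition 3).

The lower bounds of Ref. [8] check the coefficient signs of explicit polynomials, one graph at a time. We instead estimate how often a site that has just changed trait changes back before its neighbors follow. The tools are standard ones for voter models, reversible chains and electrical networks [9,10], and no computer algebra is used. The pin with a two-site core, which is a building block in two of our constructions, comes from Refs. [7,8].

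Section II fixes the model and the identities used throughout. Sections III–V state the three propositions and explain their mechanisms. Appendices A–E contain the estimates.

## II. The invasion target and its neutral description

### A. Contacts, introduction and contrast

A network is a finite connected loopless graph on $N\ge2$ sites, with weights $w_{ij}=w_{ji}>0$ on its edges. The graph is called the support. We scale the smallest weight to one, so the largest weight $H$ is the contrast. Put

$$s_i=\sum_jw_{ij},\quad P_{ij}=\frac{w_{ij}}{s_i},\quad \vartheta_i=\sum_jP_{ji},\quad \gamma_{ij}=\frac{w_{ij}}{s_is_j},\quad Z=\sum_i\frac1{s_i},\quad \pi_i=\frac1{Zs_i}.$$

A configuration $n$ has $n_i=1$ for a cooperator and $n_i=0$ for a defector. Site $i$ has payoff $-cn_i+b(Pn)_i$. It is chosen to reproduce with weight $1+\delta\times\text{payoff}$, to first order in the selection strength $\delta$, and its offspring replaces $j$ with probability $P_{ij}$.

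A single mutant is introduced at a site drawn from a selection-independent distribution $\mu$. Write $g_i=N\mu_i$. Uniform introduction (U) has $g_i=1$ and birth-associated introduction (b) has $g_i=\vartheta_i$. Their mixture with uniform fraction $\zeta\in[0,1]$ has $g_i=\zeta+(1-\zeta)\vartheta_i$.

Without selection, and with time counted in sweeps, site $i$ copies $j$ at rate $P_{ji}$. Let $\mathcal A$ be the generator of this process and $e_l$ the configuration whose only cooperator is at $l$. For a function $\Psi$ vanishing at both consensus states, define

$$\langle\Psi\rangle=\sum_lg_l\int_0^\infty\mathbb E_{e_l}\Psi(n(t))\,dt,\qquad\text{so that}\qquad \langle-\mathcal A\Psi\rangle=\sum_lg_l\Psi(e_l). \tag{2}$$

Let $d_{ij}=|n_i-n_j|$ and $D_{ij}=\langle d_{ij}\rangle$, and set

$$K=\sum_{i<j}\gamma_{ij}D_{ij},\qquad J=\sum_{i<j}\gamma_{ij}\big\langle(n_i-n_j)\big[(Pn)_i-(Pn)_j\big]\big\rangle .$$

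The fixation probability of a cooperator minus that of a defector is $2\delta(bJ-cK)/(NZ)+O(\delta^2)$ [8, Eq. (10); see also 3,4]. The threshold is thus $R=K/J$ when $J>0$.

A network *meets the target* if $J>0$ and $R\le1+\epsilon$, where always $0<\epsilon\le1$. Let $H^\mu_{\min}(N,\epsilon)$ be the infimum of $H$ over such networks with at most $N$ sites. Let $H^\mu_{\min}(\mathsf G,\epsilon)$ be the infimum on a fixed support $\mathsf G$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless stated otherwise.

### B. The threshold gap as a sum over trait changes

The rate at which site $i$ changes trait is $a_i=\sum_jP_{ji}d_{ij}$. The fraction of its encounters with the opposite trait is $d_i=\sum_jP_{ij}d_{ij}$. Define

$$m_i=\langle a_i\rangle,\qquad M_i=m_i+g_i,\qquad \phi_i(k)=\langle a_id_{ik}\rangle,\qquad \Gamma_i=\langle a_id_i\rangle=\sum_kP_{ik}\phi_i(k).$$

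Since $(n_i-n_j)[(Pn)_i-(Pn)_j]=d_{ij}(1-d_i-d_j)$ and $\gamma_{ij}=P_{ji}/s_i$,

$$K=\frac12\sum_i\frac{m_i}{s_i},\qquad W:=K-J=\sum_i\frac{\Gamma_i}{s_i}. \tag{3}$$

The target implies $W\le\epsilon K$ and is implied by $W\le\epsilon K/2$. Clearly $\Gamma_i\le m_i$. Because $d_i\ge P_{ij}d_{ij}$ and all weights are at least one, we also have the edgewise bound (compare Ref. [7])

$$W\ge\sum_{i<j}\gamma_{ij}(P_{ij}+P_{ji})D_{ij}\ge\sum_i\frac{m_i}{s_i^2}. \tag{4}$$

### C. Ancestral identities

An ancestral lineage jumps from $i$ to $j$ at rate $P_{ji}$. Its generator $\mathsf Q$ is reversible, with masses $1/s_i$ and conductances $\gamma_{ij}$. Write $p_t=e^{t\mathsf Q}$. Equation (2) with $\Psi=d_{ij}$ gives the pair equation, whose matrix form is

$$\mathsf QD+D\mathsf Q^{\mathsf T}=2\,\mathrm{diag}(M)-g\mathbf 1^{\mathsf T}-\mathbf 1g^{\mathsf T}. \tag{5}$$

The diagonal entries restate the definition of $m_i$. The matrix $D$ satisfies the triangle inequality, and $D_{ij}\ge(g_i+g_j)/(\vartheta_i+\vartheta_j)$ for $i\ne j$.

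The binary relation $2d_{ij}d_{ik}=d_{ij}+d_{ik}-d_{jk}$ gives $2\phi_i(k)=m_i-(\mathsf QD)_{ik}$. Hence the matrix $\chi_{ik}=M_i(1-2\delta_{ik})-2\phi_i(k)$ obeys

$$\chi=\mathsf QD+g\mathbf 1^{\mathsf T}-2\,\mathrm{diag}(M)=-D\mathsf Q^{\mathsf T}-\mathbf 1g^{\mathsf T},\qquad |\chi_{ik}|\le M_i. \tag{6}$$

In particular,

$$\sum_jP_{jk}(D_{ik}-D_{ij})\le M_i+g_k. \tag{7}$$

For fixed $i$, let $X_{jk}=\langle d_{ij}d_{ik}\rangle\ge0$. The binary relation and Eqs. (5) and (6) give

$$-(\mathsf QX+X\mathsf Q^{\mathsf T})_{jk}=M_i(1-\delta_{ij}-\delta_{ik})-\phi_i(j)-\phi_i(k)+M_j\delta_{jk}. \tag{8}$$

Put $\psi_{ij}=M_i-\phi_i(j)\ge0$ and

$$B_i=\frac1{\vartheta_i}\sum_jP_{ji}\psi_{ij}=g_i+\langle a_i(1-a_i/\vartheta_i)\rangle .$$

By Eq. (6), $\chi_{ij}+\chi_{ji}=0$ for $i\ne j$. Equivalently,

$$\psi_{ij}+\psi_{ji}=\langle(a_i+a_j)d_{ij}\rangle=\tfrac12(M_i+M_j). \tag{9}$$

Finally, let $\Lambda=\sum_lg_l(1-\pi_l)/s_l$. Contracting Eq. (5) on both sides with the vector $(1/s_l)$ gives $\sum_lM_l/s_l^2=Z\sum_lg_l/s_l$, and therefore

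$$\sum_l\frac{M_l(1-\pi_l)}{s_l}=2K,\qquad \sum_l\frac{m_l}{s_l^2}=Z\Lambda. \tag{10}$$

## III. Contact cost at every population size

### A. A small gap forces protected sites

Let $\beta_i=\max_jP_{ij}$, so that $\beta_i\le\min(1,H/s_i)$. After a change of trait, site $i$ needs a time of order at least $1/\beta_i$ to convert its neighbors. If it changes back sooner, it does so with $d_i$ large and contributes to $W$. The difficulty is that the neighbors might change through a cause they share with $i$. Appendix A bounds the total effect of such common causes by a constant times $K$, independently of $N$, and obtains the following statement.

**Lemma 1.** *Take any network and any $\mu$. Put $C_0=65e^{512}$ and $T=K/(36C_0W)$. If $T\ge1$, the set $A=\{i:\beta_i\min(s_i,1/\vartheta_i)\ge T\}$ satisfies $\sum_{i\in A}M_i/s_i\ge K/18$.*

### B. Each protected site pays for its domain

The descendants of a protected site may form a set that keeps most of its contacts inside. The strengths in that set are then at most of order $H$ times its size, and converting it contributes at least of order $1/H$ to $W$. Otherwise the set keeps an exposed boundary, which contributes at least of order $1/(NH)$ per unit time. Appendix B shows that these costs add over the protected sites.

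**Lemma 2.** *Take any network and any $\mu$. If $T\ge1$ and $\vartheta_l\le1/T$ for all $l$ in a set $A$, then*

$$W\gtrsim\frac{\min(1,T/N)}{H}\sum_{l\in A}M_l .$$

### C. A shared reservoir attains the bound

The second alternative is cheaper when $N\gg T$, and it suggests a design. Fix a large number $q$ and an integer $1\le n_{\rm h}\le q$. Let $n_{\rm p}$ be the least cube that is at least $qn_{\rm h}$. The network has three kinds of sites.

- There are $n_{\rm p}$ pins, which form a three-dimensional discrete torus with unit weights.
- Each pin has one private follower, attached with weight $q$.
- There are $n_{\rm h}$ hubs, each joined to every follower with weight $q^2/n_{\rm h}$.

The hubs absorb most of the followers' offspring, which protects the pins. Each hub spreads its own offspring over so many followers that it rarely disturbs any one of them.

**Lemma 3.** *For $q$ above an absolute constant, this network has at most $17qn_{\rm h}$ sites, has contrast $q^2/n_{\rm h}$, and satisfies $W\lesssim K/q$ under both uniform and birth-associated introduction.*

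Appendix C gives the proof. The three lemmas combine into our main result.

**Proposition 1 (Least contrast over all networks).** *There are absolute constants $c_1,C_1>0$ such that the following hold for $0<\epsilon\le1$.*

*(a) Every network on at most $N$ sites that meets the target, under any introduction distribution, has $H\ge c_1\mathcal H(N,\epsilon)$.*

*(b) For every $N\ge6$, $H^{\rm U}_{\min}(N,\epsilon)\le C_1\mathcal H(N,\epsilon)$. For every $N\ge C_1/\epsilon$, the same bound holds for $H^{\rm b}_{\min}(N,\epsilon)$.*

*Proof.* (a) If $\epsilon>1/(36C_0)$, then $\mathcal H$ is bounded and $H\ge1$ suffices. Otherwise Lemma 1 applies with $T\ge1/(36C_0\epsilon)\ge1$. The set $A$ is nonempty, so $H\ge\beta_is_i\ge T$ for some $i$. Every site of $A$ has $\vartheta_i\le1/T$ and $s_i\ge T$. Thus $\sum_AM_i\ge TK/18$, and Lemma 2 gives $H\gtrsim T^2\min(1,T/N)$. These two bounds on $H$ give the two terms of Eq. (1).

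(b) Take $q=C/\epsilon$, with $C$ large enough that Lemma 3 gives $W\le\epsilon K/2$. If $N\ge17q$, choose $n_{\rm h}=\lfloor\min(q,N/(17q))\rfloor$. The contrast is at most $2q+34q^3/N\lesssim\mathcal H$. If $6\le N<17q$, then $\mathcal H\gtrsim\epsilon^{-2}$. The six-site path attains this order under uniform introduction, by Ref. [8] or Appendix D2. ∎

## IV. Contact cost on a fixed support

Call an edge $uv$ of $\mathsf G$ *shielded* if it is the middle edge of a path on six distinct sites and $\mathsf G-\{u,v\}$ has no isolated site. The path need not be induced or spanning. Every path, cycle and complete graph on at least six sites has a shielded edge.

**Proposition 2 (Classification and sharp powers).** *Let $\mathsf G$ be a connected support on $N$ sites.*

*(a) If $\mathsf G$ has no shielded edge, there is $\epsilon_{\mathsf G}>0$ such that every weighting with $J>0$ has $R\ge1+\epsilon_{\mathsf G}$, under every introduction distribution.*

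*(b) If $\mathsf G$ has a shielded edge, then for all $0<\epsilon\le1$ and $0\le\zeta\le1$,*

$$\frac{8^{-N}N^{-12}}{\epsilon^2(\zeta+\epsilon)}\le H^\zeta_{\min}(\mathsf G,\epsilon)\le\frac{C_N}{\epsilon^2(\zeta+\epsilon)}, \tag{11}$$

*where $C_N$ depends only on $N$. Moreover $\epsilon^2H^{\rm U}_{\min}(\mathsf G,\epsilon)$ and $\epsilon^3H^{\rm b}_{\min}(\mathsf G,\epsilon)$ have finite positive limits as $\epsilon\downarrow0$.*

*The lower bound in Eq. (11) holds on every support.*

*Proof.* Appendices D1 and D2 prove the two bounds, and Appendix D3 proves (a). Under either pure rule, $K$ and $J$ are rational functions of the weights, so the least contrast is a semialgebraic function of $\epsilon$. A semialgebraic function is monotone on some interval $(0,\epsilon_0)$ [11]. The two scaled costs therefore converge, and Eq. (11) makes their limits finite and positive. ∎

This settles the sharpness question for larger cores raised in Ref. [8, Sec. VII A]. It also shows that the crossover at $\zeta\asymp\epsilon$, found there on the six-site path, occurs on every support whose threshold can approach one.

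## V. Additional sites remove the extra birth-associated power

By Eq. (11), birth-associated introduction needs contrast $\epsilon^{-3+o(1)}$ as long as $N=o(\log\epsilon^{-1})$. The extra power arises because mutations seldom reach a pin [8]. A larger network can compensate by making each successful mutation cause many contests between pins. We use layers of pins that exchange traits at geometrically increasing conductances. A mutant established in the bottom layer then keeps the top layer divided for a long time.

**Proposition 3 (Birth-associated cost at polylogarithmic size).** *There is an absolute constant $C_2$ such that, for $0<\epsilon\le1$ and $N\ge C_2\log^3(2/\epsilon)$,*

$$H^{\rm b}_{\min}(N,\epsilon)\le C_2\,\epsilon^{-2}\log^{34}(2/\epsilon).$$

*Proof.* For each integer $L\ge1$, Appendix E constructs a network with $O(L^3)$ sites, contrast $O(L^616^L)$ and $W/K\lesssim L^{14}4^{-L}$. Take the least $L$ for which this bound is at most $\epsilon/2$. Then $L\lesssim\log(2/\epsilon)$ and $4^L\lesssim L^{14}/\epsilon$. ∎

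Together with Proposition 1, this gives the same exponent for both rules at every polynomial population size. For fixed $\nu>0$ and $N=\lceil\epsilon^{-\nu}\rceil$,

$$\lim_{\epsilon\downarrow0}\frac{\log H^{\mu}_{\min}(N,\epsilon)}{\log(1/\epsilon)}=\max\{1,\min(2,3-\nu)\},\qquad \mu\in\{{\rm U},{\rm b}\}.$$

## VI. Discussion

The three inverse powers of $\epsilon$ in the six-site birth-associated cost respond differently to population size. The power due to rare mutation at the pins is removed, up to logarithms, by a polylogarithmic number of sites. The power due to realigning a private core is removed by a shared reservoir, at a size of order $\epsilon^{-2}$. The last power comes from the time a site needs to convert its own neighbors, and no network removes it.

These results fix orders of growth and do not identify optimal coefficients. The constant $c_1$ from our proof is very small, and the exact coefficients of Ref. [8] remain the sharper statement on the six-site path. For birth-associated introduction we have not determined the exponent when $N$ lies between orders $\log\epsilon^{-1}$ and $\log^3\epsilon^{-1}$. From there up to order $\epsilon^{-1}$, a polylogarithmic factor separates our bounds. All statements concern the first-order response in selection strength, with averaged payoffs.

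## Appendix A: Protected sites

We prove Lemma 1. Put $\omega_i=\min(1/s_i,\vartheta_i)$.

### 1. Changes that can be undone carry a fixed share of $K$

We claim that

$$K\le4\sum_i\omega_iB_i. \tag{A1}$$

Call $i$ *calm* in a configuration if $\vartheta_is_i\ge1$ and $a_i\le\vartheta_i/2$. Discordant edges with a calm endpoint contribute to $K$ at most

$$\sum_i\langle a_i\mathbf 1_{\{i\text{ calm}\}}\rangle/s_i\le2\sum_i\omega_iB_i .$$

Suppose that $ij$ is discordant and neither endpoint is calm. If $\vartheta_is_i\ge1$, then $a_i>\vartheta_i/2$. Otherwise $a_j\ge P_{ij}\ge1/s_i>\vartheta_i$. In both cases $a_i+a_j\ge\frac12\max(\vartheta_i,1/s_i)$, and the same holds with $j$ in place of $i$. By Eq. (9), these edges contribute at most

$$2\sum_i\sum_j\frac{\gamma_{ij}\psi_{ij}}{\max(\vartheta_i,1/s_i)}=2\sum_i\omega_iB_i .$$

This proves Eq. (A1).

### 2. Common causes are summable over time scales

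Let $r_\lambda=\int_0^\infty\lambda e^{-\lambda t}p_t\,dt$. We construct numbers $E_i(\lambda)\ge0$ such that, for all $i$, $k$ and $\lambda\ge\vartheta_i$,

$$(r_\lambda\phi_i)(k)\le\phi_i(k)+\frac{\vartheta_iM_i}\lambda+E_i(\lambda), \tag{A2}$$

and such that

$$\sum_i\frac{\bar E_i}{s_i}\le16K,\qquad \bar E_i:=\int_{\vartheta_i}^\infty E_i(\lambda)\frac{d\lambda}\lambda . \tag{A3}$$

Let $S=\{l:\vartheta_l\le\lambda\}$. For $i\ne l$ define

$$\varrho(i,l)=\sum_jP_{ji}\Pr\nolimits_j\big(\text{the lineage first visits }S\cup\{i,l\}\text{ at }l\big).$$

Reversing paths gives $\varrho(i,l)/s_i=\varrho(l,i)/s_l$. For $i\in S$ set

$$E_i(\lambda)=\frac2\lambda\sum_{l\ne i}\varrho(i,l)\,M_l\,r_\lambda(l,l)^2 .$$

*Proof of Eq. (A2).* Fix $k$. Put $\bar p_t=p_tr_\lambda$ and $Y_t(j)=\lambda^{-1}\sum_l\chi_{jl}\bar p_t(k,l)$, so that $|Y_t(j)|\le M_j/\lambda$. Let $\Phi$ be the matrix with entries $\phi_i(k)$. Equation (6) gives

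$$2\Phi\mathsf Q^{\mathsf T}=-\mathsf QD\mathsf Q^{\mathsf T}=\mathsf Q\chi,\qquad \mathsf Q\chi+\chi\mathsf Q^{\mathsf T}=-2\,\mathrm{diag}(M)\mathsf Q^{\mathsf T}.$$

With $r_\lambda\mathsf Q=\lambda(r_\lambda-I)$, these identities yield

$$2\big[(r_\lambda\phi_i)(k)-\phi_i(k)\big]=\sum_jP_{ji}Y_0(j)-\vartheta_iY_0(i) \tag{A4}$$

and $(\partial_t+\mathsf Q)Y_t(j)=-2M_j(\bar p_t-p_t)(k,j)$. Let $x_t$ be a lineage and $\sigma$ its hitting time of $S$. Dynkin's formula gives

$$Y_0(j)=\mathbb E_j\Big[Y_\sigma(x_\sigma)+2\int_0^\sigma M_{x_t}(\bar p_t-p_t)(k,x_t)\,dt\Big].$$

Insert this into Eq. (A4). The term $-\vartheta_iY_0(i)$ and the event $x_\sigma=i$ together contribute at most $2\vartheta_iM_i/\lambda$. For $l\in S\setminus\{i\}$ we have $r_\lambda(l,l)\ge\lambda/(\lambda+\vartheta_l)\ge\frac12$. The event $x_\sigma=l$ therefore contributes at most $4\varrho(i,l)M_lr_\lambda(l,l)^2/\lambda$.

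It remains to bound the part of the integral spent at a site $l\notin S$. By reversibility, $p_t(l,l)$ is nonincreasing in $t$. Conditioning on the hitting time $\tau$ of $l$ from $k$ therefore gives

$$(\bar p_t-p_t)(k,l)\le r_\lambda(l,l)\,\mathbb E_k\big[e^{-\lambda(\tau-t)}\mathbf 1_{\{\tau>t\}}\big].$$

The right side is nonnegative. Once $x_t$ has reached $l$, at a time $t_0<\sigma$, we may thus extend the integral to infinity. For $\tau>t_0$, the rearrangement inequality gives

$$\int_{t_0}^\tau p_{t-t_0}(l,l)e^{-\lambda(\tau-t)}dt\le\int_0^{\tau-t_0}p_t(l,l)e^{-\lambda t}dt\le\frac{r_\lambda(l,l)}\lambda .$$

So $l$ contributes at most $2\varrho(i,l)M_lr_\lambda(l,l)^2/\lambda$. Summing and dividing by two proves Eq. (A2).

*Proof of Eq. (A3).* Let $\tau$ again be the hitting time of $l$. First-step analysis gives

$$r_\lambda(l,l)=\frac{\lambda}{\lambda+\sum_jP_{jl}\mathbb E_j[1-e^{-\lambda\tau}]},$$

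and hence

$$\partial_\lambda r_\lambda(l,l)=\frac{r_\lambda(l,l)^2}{\lambda^2}\sum_jP_{jl}\,\mathbb E_j\big[1-(1+\lambda\tau)e^{-\lambda\tau}\big].$$

The bracket is nonnegative and increasing in $\tau$. If the lineage reaches $S\setminus\{l\}$ before $l$, its holding time there makes $\lambda\tau$ dominate a unit exponential variable. The conditional mean of the bracket is then at least $\frac14$. The last sum is thus at least $\frac14\sum_{i\in S\setminus\{l\}}\varrho(l,i)$. Using $\varrho(i,l)/s_i=\varrho(l,i)/s_l$, we obtain

$$\frac1\lambda\sum_{i\in S}\frac{E_i(\lambda)}{s_i}\le8\sum_l\frac{M_l}{s_l}\,\partial_\lambda r_\lambda(l,l).$$

As $\lambda$ runs from $0$ to $\infty$, $r_\lambda(l,l)$ increases from $\pi_l$ to $1$. Integration and Eq. (10) give Eq. (A3).

### 3. Changing back before the neighbors respond

Fix $i$ and $j,k\ne i$. The function $f(t)=(p_tXp_t^{\mathsf T})_{jk}$ is nonnegative, so

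$$\lambda X_{jk}\ge-\int_0^\infty\lambda e^{-\lambda t}f'(t)\,dt .$$

A lineage enters $i$ at rate at most $\beta_i$, so $r_\lambda(j,i)$ and $r_\lambda(k,i)$ are at most $\beta_i/\lambda$. Put $\lambda_i=\vartheta_i+\beta_i$. For $\lambda\ge\vartheta_i$, Eqs. (8) and (A2) give

$$\lambda X_{jk}\ge\psi_{ij}-\phi_i(k)-2\lambda_iM_i/\lambda-2E_i(\lambda).$$

Averaging with the weights $P_{ji}P_{ik}/\vartheta_i$ yields

$$(1+\lambda/\vartheta_i)\,\Gamma_i\ge B_i-2\lambda_iM_i/\lambda-2E_i(\lambda).$$

Now average uniformly in $\log\lambda$ over $64\lambda_i\le\lambda\le64e^{512}\lambda_i$, and use $M_i\le m_i+B_i$. The result is

$$C_0\,\omega_i\Big(1+\frac{\beta_i}{\vartheta_i}\Big)\Gamma_i\ge\eta_i:=\omega_i\Big(\frac{31}{32}B_i-\frac{m_i}{32}-\frac{\bar E_i}{256}\Big).$$

By Eqs. (3), (A1) and (A3),

$$\sum_i\eta_i\ge\Big(\frac{31}{128}-\frac1{16}-\frac1{16}\Big)K>\frac K9 .$$

For $i\notin A$ we have $s_i\omega_i(1+\beta_i/\vartheta_i)\le1+\beta_i\min(s_i,1/\vartheta_i)\le2T$. Hence $\sum_{i\notin A}\eta_i\le2C_0TW=K/18$. For $i\in A$ we use $\eta_i\le M_i/s_i$. This proves Lemma 1. ∎

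## Appendix B: The cost of a domain

We prove Lemma 2. Put

$$\rho_{kj}=\frac{P_{kj}}{\sqrt{s_j}},\qquad \rho_k=\sum_j\rho_{kj},\qquad \Delta_k=\sum_j\rho_{kj}d_{kj},\qquad \mathcal C=\sum_k\Delta_k^2 .$$

Since $P_{kj}/s_j=P_{jk}/s_k$, Cauchy–Schwarz gives $\Delta_k^2\le a_kd_k/s_k$. Thus $W\ge\langle\mathcal C\rangle$.

For $l\in A$, let $\xi^l_t$ be the set of cooperators in the neutral process started from $e_l$ with all copies into $A$ suppressed. We identify a set with its indicator and define

$$I_l=\int_0^\infty e^{-4t/T}\,\mathbb E\,\mathcal C(\xi^l_t)\,dt .$$

### 1. The costs of different domains add

We show that

$$\langle\mathcal C\rangle\ge\frac12\sum_{l\in A}M_lI_l. \tag{B1}$$

For a map $\varphi$ from sites to sites, write $(n\circ\varphi)_k=n_{\varphi(k)}$. Let $n^x$ be $n$ with the trait at $x$ changed. Fix $k$, and put $\Delta=\Delta_k(n\circ\varphi)$ and $\nu_x=\Delta_k(e_x\circ\varphi)$.

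If $x\ne\varphi(k)$, changing $n_x$ replaces $\Delta$ by $\Delta\pm\nu_x$. The values $\nu_x$ that carry a minus sign sum to $\Delta$. If $x=\varphi(k)$, the change replaces $\Delta$ by $\nu_x-\Delta$, and $(\nu_x-\Delta)^2-\Delta^2\ge\nu_x^2/2-2\Delta^2$. Since $a_x\le1/T$ on $A$, summation over $x\in A$ and $k$ gives

$$\sum_{x\in A}a_x\big[\mathcal C(n^x\circ\varphi)-\mathcal C(n\circ\varphi)\big]\ge\frac12\sum_{x\in A}a_x\,\mathcal C(e_x\circ\varphi)-\frac4T\,\mathcal C(n\circ\varphi). \tag{B2}$$

Let $\varphi_t$ record the positions of coalescing lineages started from all sites and stopped on $A$. Denote its generator by $\mathcal L$, and put $\Omega(\varphi)=\langle\mathcal C(n\circ\varphi)\rangle$. Then

$$\mathcal L\Omega(\varphi)=\sum_{x\notin A}\big\langle a_x[\mathcal C(n^x\circ\varphi)-\mathcal C(n\circ\varphi)]\big\rangle .$$

By Eq. (2), the same sum over all $x$ equals $-\sum_xg_x\mathcal C(e_x\circ\varphi)$. With Eq. (B2) this gives

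$$(4/T-\mathcal L)\,\Omega(\varphi)\ge\frac12\sum_{l\in A}M_l\,\mathcal C(e_l\circ\varphi).$$

Apply the resolvent of $\mathcal L$ and evaluate at the identity map. By voter duality, $e_l\circ\varphi_t$ has the law of $\xi^l_t$. This proves Eq. (B1).

### 2. A single domain

Fix $l\in A$. Let $\xi=\xi^l_t$, where $t$ is an independent uniform time in $[0,T]$. Clearly

$$e^8I_l\ge T\,\mathbb E\,\mathcal C(\xi). \tag{B3}$$

For a second bound, note that $\Delta_k$ is the absolute value of the linear form $\sum_j\rho_{kj}(n_k-n_j)$. Consider the martingale of conditional expectations of this form at a fixed time. A change of trait at $k$, occurring a time $t'$ earlier, makes the martingale jump by

$$\Big|\sum_j\rho_{kj}\big[p^A_{t'}(k,k)-p^A_{t'}(j,k)\big]\Big|\ge\rho_k\big[1-(1+\vartheta_k)t'\big]_+ ,$$

where $p^A$ is the kernel of a lineage stopped on $A$. The second moment of the form is at least the expected sum of these squared jumps. Integrating over times up to $2T$ gives

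$$\int_0^{2T}\mathbb E\,\Delta_k(\xi^l_t)^2\,dt\ge\frac{\rho_k^2}{3(1+\vartheta_k)}\,\mathbb E\big[\text{number of changes at }k\text{ in }[0,T]\big].$$

Every site of $\xi\setminus\{l\}$ has changed at least once, so

$$e^8I_l\ge\frac13\,\mathbb E\sum_{k\in\xi\setminus\{l\}}\frac{\rho_k^2}{1+\vartheta_k}. \tag{B4}$$

Put $\Theta(\xi)=|\xi|^{-1}\sum_{k\in\xi\setminus\{l\}}\vartheta_k$. The drift of $|\xi^l_t|$ in state $\xi$ is $\sum_{j\in\xi}\sum_{k\notin A}P_{jk}-|\xi|\Theta$. By concavity, the drift of $\log|\xi^l_t|$ is at most $1-\Theta$. This logarithm starts at zero and is never negative. Hence $\mathbb E\Theta(\xi)\le1$, and $\Theta\le2$ with probability at least $\frac12$.

Call $\xi$ *closed* if $\sum_{j\in\xi}P_{kj}\ge\frac12$ for every $k\in\xi$. At least one of the following two events has probability at least $\frac14$.

- *The set $\xi$ is not closed.* Since $s_j\le NH$, we then have $\mathcal C(\xi)\ge1/(4NH)$.
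- *The set $\xi$ is closed and $\Theta\le2$.* Then $|\xi|\ge2$ and $s_k\le2|\xi|H$ on $\xi$, so $\rho_k^2\ge1/(8|\xi|H)$ on $\xi$. Cauchy–Schwarz gives $\sum_{k\in\xi\setminus\{l\}}(1+\vartheta_k)^{-1}\ge(|\xi|-1)^2/(3|\xi|)\ge|\xi|/12$. The sum in Eq. (B4) is thus at least $1/(96H)$.

Equation (B3) or (B4) now gives $I_l\gtrsim\min(1,T/N)/H$, and Eq. (B1) proves Lemma 2. ∎

## Appendix C: The shared reservoir

We prove Lemma 3. The size and contrast follow from $qn_{\rm h}\le n_{\rm p}\le8qn_{\rm h}$ and $n_{\rm h}\le q$. Subscripts p, f and h denote a pin, a follower and a hub. The strengths are

$$s_{\rm p}=q+6,\qquad s_{\rm f}=q+q^2,\qquad s_{\rm h}=q^2n_{\rm p}/n_{\rm h}.$$

A lineage at a pin moves to each adjacent pin at rate $1/s_{\rm p}$ and to its follower at rate $1/(q+1)$. From a follower it moves to the pin at rate $q/s_{\rm p}$ and to the hubs at total rate $n_{\rm h}/n_{\rm p}\le1/q$. It leaves a hub at rate $\vartheta_{\rm h}\asymp q$. Under either rule, $g_{\rm p},g_{\rm f}\le2$, $g_{\rm p}\ge6/s_{\rm p}$ and $g_{\rm h}\le\vartheta_{\rm h}$.

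Let $D_1$ be the value of $D$ between adjacent pins and $\bar D$ its maximum over pairs of pins. Let $D_{\rm f}$ be its value between a pin and its own follower, and $D_{\rm h}$ its value between a pin and a hub. Then

$$M_{\rm p}=g_{\rm p}+6D_1/s_{\rm p}+D_{\rm f}/(q+1). \tag{C1}$$

Apply Eq. (7) with $i$ a pin and $k$ its follower or a hub. With the triangle inequality, this gives

$$\frac q{s_{\rm p}}D_{\rm f}\le M_{\rm p}+2+\frac{D_{\rm h}}q,\qquad D_{\rm h}\le\bar D+D_{\rm f}+1+\frac{M_{\rm p}}{\vartheta_{\rm h}}.$$

For large $q$ it follows that

$$D_{\rm f},M_{\rm f}\lesssim1+\bar D/q,\qquad D_{\rm h}\lesssim1+\bar D,\qquad m_{\rm p}\lesssim(1+\bar D)/q,\qquad m_{\rm h}\lesssim q(1+\bar D).$$

Hence $\sum_lm_l/s_l^2\lesssim n_{\rm p}(1+\bar D)/q^3$. The pins alone give $Z\Lambda\gtrsim n_{\rm p}^2/q^3$. By Eq. (10), $1+\bar D\gtrsim n_{\rm p}\ge q$. For large $q$ we conclude that

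$$D_{\rm f},\,M_{\rm f}\lesssim\bar D/q,\qquad m_{\rm h}\lesssim q\bar D. \tag{C2}$$

We next show that $\bar D\lesssim D_1$. For pins $i,j$ let $z_t=p_t(i,\cdot)-p_t(j,\cdot)$. Let $L_\gamma^+$ be the pseudoinverse of the conductance Laplacian, and let $\mathcal R_{ij}=z_0L_\gamma^+z_0^{\mathsf T}$ be the effective resistance. Differentiate $z_tDz_t^{\mathsf T}$ using Eq. (5), and $z_tL_\gamma^+z_t^{\mathsf T}$ using $\mathsf Q=-\mathrm{diag}(s)L_\gamma$. Integration gives

$$D_{ij}=\sum_lM_l\int_0^\infty z_t(l)^2dt,\qquad \mathcal R_{ij}=2\sum_ls_l\int_0^\infty z_t(l)^2dt .$$

Translation symmetry makes $z_t$ vanish on the hubs. With unit resistors, the resistance between any two sites of a three-dimensional discrete torus is bounded by an absolute constant [12]. Rayleigh monotonicity therefore gives $\mathcal R_{ij}\lesssim q^2$, and

$$\bar D\lesssim q^2\max(M_{\rm p}/s_{\rm p},\,M_{\rm f}/s_{\rm f})\lesssim qM_{\rm p}+\bar D/q .$$

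Since $g_{\rm p}\le\vartheta_{\rm p}D_1$ and $\vartheta_{\rm p}\le7/q$, Eqs. (C1) and (C2) give $qM_{\rm p}\lesssim D_1+\bar D/q$. Thus $\bar D\lesssim D_1$ for large $q$, and the torus edges give $K\gtrsim n_{\rm p}\bar D/q^2$.

Finally, $\Gamma_{\rm p}\le\vartheta_{\rm p}(6D_1/s_{\rm p}+D_{\rm f})\lesssim\bar D/q^2$. With Eq. (C2),

$$W\le n_{\rm p}\frac{\Gamma_{\rm p}}{s_{\rm p}}+n_{\rm p}\frac{m_{\rm f}}{s_{\rm f}}+n_{\rm h}\frac{m_{\rm h}}{s_{\rm h}}\lesssim\frac{n_{\rm p}\bar D}{q^3}\lesssim\frac Kq .\qquad∎$$

## Appendix D: Fixed supports

### 1. The lower bound

Put $\kappa_l=m_l/s_l$ and order the sites so that $\kappa_1\le\dots\le\kappa_N$. Let $U=\{r,\dots,N\}$ and $Z_U=\sum_{l\in U}1/s_l$. Contract Eq. (5) on both sides with $(\mathbf 1_{\{l\in U\}}/s_l)$. Edges inside $U$ cancel, leaving

$$\sum_{l\in U}\frac{\kappa_l}{s_l}=\sum_{l\in U}\frac{g_l}{s_l}\Big(Z_U-\frac1{s_l}\Big)+\sum_{k\in U}\frac1{s_k}\sum_{i\in U,\,j\notin U}\gamma_{ij}(D_{jk}-D_{ik}).$$

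The left side is at least $Z_U\kappa_r$. By the triangle inequality, the right side is at most $Z_U(\Lambda+\sum_{j<r}\kappa_j)$. Induction gives $\kappa_r\le2^{r-1}\Lambda$, so

$$K\le2^{N-1}\Lambda. \tag{D1}$$

Suppose the target is met. Equations (4), (10) and (D1) give $Z\Lambda\le W\le2^{N-1}\epsilon\Lambda$, so $Z\le2^{N-1}\epsilon$.

For a mixture, $g_i\ge\vartheta_i/N$, and hence $D_{ij}\ge1/N$. On every edge $P_{ij}P_{ji}\ge\gamma_{ij}$, so Eq. (4) gives $\gamma_{ij}\le(NW)^{2/3}$. On a heaviest edge $\gamma_{ij}\ge1/(N^2H)$ and $P_{ij}\ge1/N$, so Eq. (4) also gives $W\ge1/(N^4H)$.

Since $\Lambda\le\zeta Z+\sum_{i,j}\gamma_{ij}$, we obtain

$$W\le2^{N-1}\epsilon\Lambda\le4^{N-1}\zeta\epsilon^2+2^{N-1}N^{8/3}\epsilon\,W^{2/3}.$$

One of the two terms is at least $W/2$. Therefore $W\le8^NN^8\epsilon^2(\zeta+\epsilon)$. Together with $W\ge1/(N^4H)$, this is the lower bound in Eq. (11).

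### 2. The upper bound

The design extends the larger-core design of Refs. [7,8] by allowing several cores per pin. In this subsection constants depend only on $N$.

Let $y,x,u,v,x',y'$ be a path with $uv$ shielded. Choose a spanning forest of $\mathsf G-\{u,v\}$ as follows. Grow two disjoint trees from the edges $xy$ and $x'y'$ until they cover the components containing those edges. In every other component take a spanning tree. Each tree has at least two sites.

Give each tree one access edge to a pin $u$ or $v$, using $ux$ and $vx'$ for the first two. The others exist because $\mathsf G$ is connected. A pin together with the trees attached to it is its domain. Give the forest edges weight $H=q^3/(1+\zeta q)\ge q^2/2$, the access edges weight $q$, and all other edges weight one. Here $q$ is large.

Lineage rates along forest edges, and along an access edge toward its pin, are of order one. All other rates are $O(1/q)$, and $\vartheta_u,\vartheta_v\asymp1/q$. A lineage therefore reaches $\{u,v\}$ in mean time $O(1)$, and it does so at the pin of the other domain with probability $O(1/q)$. Also

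$$D_{uv}\gtrsim q(g_u+g_v)\gtrsim1+\zeta q. \tag{D2}$$

Equation (7) and optional stopping give

$$D_{uk}\le O(M_u+1)+D_{uv}\Pr\nolimits_k(\text{reach }v\text{ before }u).$$

Since $M_u\le g_u+\vartheta_u\max_kD_{uk}$, Eq. (D2) implies $M_u\lesssim D_{uv}/q$ and $\max_kD_{uk}\lesssim D_{uv}$. For $k$ in the domain of $u$ we get $D_{uk}\lesssim1+D_{uv}/q$. The same holds with the pins exchanged. Consequently $\langle d_u\rangle$, $\langle d_v\rangle$ and $m_k$ for $k\ne u,v$ are all $O(1+D_{uv}/q)$.

Now use Eq. (8) with $i=u$ and $j=v$. For $k\ne u,v$ it gives

$$-(X\mathsf Q^{\mathsf T})_{vk}\le M_u+\vartheta_vD_{uk}\lesssim D_{uv}/q .$$

The boundary values are $X_{vu}=0$ and $X_{vv}=D_{uv}$. Optional stopping gives $X_{vk}\lesssim D_{uv}/q$ on the domain of $u$. Outside that domain $P_{uk}\le1/q$. Hence

$$\Gamma_u\le P_{vu}\sum_kP_{uk}X_{vk}+\sum_{j\ne v}P_{ju}\langle d_u\rangle\lesssim\frac{D_{uv}}{q^2}+\frac qH\Big(1+\frac{D_{uv}}q\Big),$$

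and likewise for $v$. Therefore $W\lesssim D_{uv}/q^3+(1+D_{uv}/q)/H$, while $K\gtrsim D_{uv}/q^2$. By Eq. (D2), $W/K\lesssim1/q$. Taking $q$ to be a large multiple of $1/\epsilon$ proves the upper bound in Eq. (11).

### 3. A shielded edge is necessary

Suppose that $W/K\to0$ along a sequence of weightings and introduction distributions on $\mathsf G$. We find a shielded edge.

For $j,k\ne i$, Eq. (8) gives $(\vartheta_j+\vartheta_k)X_{jk}\ge\psi_{ij}-\phi_i(k)$. Summing with weights $P_{ji}P_{ik}$ gives $3N\Gamma_i\ge\vartheta_iB_i$. By Eq. (9),

$$3NW\ge\sum_{i<j}\gamma_{ij}(\psi_{ij}+\psi_{ji})=\frac12\sum_i\frac{\vartheta_iM_i}{s_i}.$$

Pass to a subsequence on which a fixed edge $uv$ has $\gamma_{uv}D_{uv}\ge K/N^2$. Both $M_u/s_u$ and $M_v/s_v$ are at least $\gamma_{uv}D_{uv}$, so $\vartheta_u,\vartheta_v\to0$.

Define $\sigma(k)=\langle d_{uv}d_{uk}\rangle/D_{uv}$, so that $1-\sigma(k)=\langle d_{uv}d_{vk}\rangle/D_{uv}$. By Eq. (3),

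$$\sum_kP_{uk}\sigma(k)+\sum_kP_{vk}[1-\sigma(k)]\le N^2W/K\to0. \tag{D3}$$

For $k\ne u,v$, the event $d_{uv}d_{uk}=1$ is left at rate at most $\vartheta_u+\vartheta_v+\vartheta_k\le N$. It is entered when $k$ copies $j$ while $d_{uv}d_{uj}(1-d_{uk})=1$. Equation (2), and the same argument with $u$ and $v$ exchanged, give

$$P_{jk}[\sigma(j)-\sigma(k)]\le N\sigma(k),\qquad P_{jk}[\sigma(k)-\sigma(j)]\le N[1-\sigma(k)]. \tag{D4}$$

Pass to a further subsequence on which $P$ and $\sigma$ converge, and work with their limits. Write $j\to k$ when $P_{jk}>0$. Every site has an outgoing arrow, and no arrow enters $u$ or $v$. In particular, $\mathsf G-\{u,v\}$ has no isolated site. By Eq. (D4), an arrow $j\to k$ with $\sigma(k)\in\{0,1\}$ has $\sigma(j)=\sigma(k)$.

Choose arrows $u\to x$ and $v\to x'$. Equation (D3) gives $\sigma(x)=0$ and $\sigma(x')=1$, so $x\ne x'$. Arrows leaving $x$ or $x'$ must end outside $\{u,v,x,x'\}$. If $x$ and $x'$ have distinct neighbors outside this set, then $uv$ is shielded.

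Otherwise a single site $y$ is the only such neighbor of either, and $x\to y\leftarrow x'$. Then $0<\sigma(y)<1$, so an arrow $y\to z$ ends outside $\{u,v,x,x',y\}$. Consider the path $z,y,x,u,v,x'$. Deleting $x$ and $u$ isolates none of $z,y,v,x'$. Any other site has a neighbor outside $\{u,v\}$, and that neighbor is not $x$, by the uniqueness of $y$. Thus $xu$ is shielded. ∎

## Appendix E: The layered network

This appendix uses birth-associated introduction.

### 1. Construction

Fix $L\ge1$ and an integer $\ell\ge2$, to be chosen of order $L^2$. For $0\le r\le L$ put

$$\alpha_r=4^{r+1}\ell,\qquad q=\alpha_L,\qquad t_r=2^{L-r}\ell q,\qquad H=\ell q^2 .$$

Then $t_r\ge\ell\alpha_r$, $\alpha_rt_r\le H$ and $\alpha_rt_r^2=\ell^2q^3$.

Layer $r$ consists of $\ell$ units. Each unit contains an *anchor* and a *port*, joined with weight one. Every port is joined with weight one to all ports of the adjacent layers.

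Each anchor or port $i$ also has a private core $\{x_i,y_i\}$, with weight $H$ on the edge $x_iy_i$. The edge $ix_i$ has the weight that makes $s_i=\alpha_r$ for an anchor and $s_i=t_r$ for a port. This weight lies in $[s_i/4,s_i]$. The network has contrast $H$ and $N=6\ell(L+1)$ sites.

The definitions give the following bounds.

- Anchors and ports of layer $r$ have $\vartheta_i\le5/\alpha_r$ and $\vartheta_i/s_i\ge1/(8H)$.
- We have $Z\le2$ and $\pi_l\le\frac12$, so $\frac12\sum_l\vartheta_l/s_l\le\Lambda\le\sum_l\vartheta_l/s_l$.
- The largest conductance is $1/(\alpha_0t_0)$, so an anchor $o$ of layer $0$ has $g_o/\alpha_0\ge\Lambda/N^2$.

### 2. Upper bound on $W$

Let $i$ be an anchor or port in layer $r$. A lineage in its core reaches $i$ in bounded mean time, so Eq. (7) gives $D_{ix_i},D_{iy_i}\lesssim m_i+1$. The core therefore contributes $O((m_i+1)/H)$ to $W$. Also $\Gamma_i\le3\ell m_i/s_i+\vartheta_iD_{ix_i}$. In total, $i$ and its core contribute

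$$O\Big(\frac{\ell\,m_i}{s_i\alpha_r}+\frac{\vartheta_i}{s_i}\Big).$$

Let $u$ and $v$ be the anchor and port of one unit. Equation (5) gives $\sum_jP_{jv}D_{uj}\le(\vartheta_u+\vartheta_v)D_{uv}$. By the triangle inequality, $m_v\lesssim D_{uv}/\alpha_r$. Since $m_u\ge D_{uv}/t_r$, it follows that $m_v/s_v\lesssim m_u/s_u$. Equation (10) now yields

$$W\lesssim\Lambda+\ell\sum_{\text{anchors }u}\frac{m_u}{s_u^2}\lesssim\ell\Lambda. \tag{E1}$$

### 3. Lower bound on $K$

Start two independent lineages at distinct anchors $o,o'$ of layer $0$. We claim that, for a suitable $\ell$, they simultaneously occupy anchors of layer $L$ before meeting with probability at least $\frac12$.

Project each lineage onto its layer and its position within a unit. At every change of layer the unit is redrawn uniformly, independently of the projected path. Call a jump into the layer occupied by the other lineage an *encounter*. The lineages can first share a unit only at an encounter, and each encounter has probability $1/\ell$ of placing them in the same unit.

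The projected pair is a reversible chain, with mass $1/(s_xs_y)$ at $(x,y)$. Its encounter transitions have total conductance

$$O\Big(\sum_r\frac{\ell}{\alpha_rt_r^2}\Big)=O\Big(\frac L{\ell q^3}\Big).$$

Move the two lineages alternately from one anchor to the next through the two ports between them. This connects the initial state to the goal by $6L$ transitions. Each has resistance $O(\alpha_r\max(\alpha_rt_r,t_r^2/\ell))=O(\ell q^3)$.

In a reversible chain, the expected number of traversals of a directed edge before the goal is reached is at most its conductance times the effective resistance between start and goal [10, Chap. 2]. The expected number of encounters is thus at most $C_3L^2$, where $C_3\ge1$ is independent of $\ell$ and $L$. Choosing $\ell=\lceil2C_3L^2\rceil$ proves the claim.

From distinct anchors of layer $L$, three jumps bring the pair to a port $v$ of layer $L$ and a port $v'$ of layer $L-1$. Each jump has probability at least $1/(10\ell)$. The mean holding time in the resulting state is of order at least $q$. Let $\mathcal G$ be the occupation Green function of the pair killed on meeting. We have shown that

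$$\sum_{v,v'}\mathcal G\big((o,o'),(v,v')\big)\gtrsim q/\ell^3 .$$

By Eq. (5), $D_{vv'}\ge g_o\,\mathcal G((v,v'),(o,o'))$. Since $\gamma_{vv'}=1/(s_vs_{v'})$, reversibility gives

$$K\ge\sum_{v,v'}\gamma_{vv'}D_{vv'}\ge\frac{g_o}{\alpha_0^2}\sum_{v,v'}\mathcal G\big((o,o'),(v,v')\big)\gtrsim\frac{q\Lambda}{\ell^4N^2}.$$

With Eq. (E1), $W/K\lesssim\ell^5N^2/q\lesssim L^{14}4^{-L}$. Also $N=O(L^3)$ and $H=\ell q^2=O(L^616^L)$, as Proposition 3 requires. ∎
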